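# A SHORT PROOF OF THE STRONG CONSISTENCY OF AUTOMATIC KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel regression estimates with a data-dependent bandwidth are studied for independent and identically distributed data with bounded response. Kohler, Krzyżak and Walk (2003) proved by empirical process theory that such estimates are weakly and strongly consistent for all distributions, however the bandwidth is picked from a suitable deterministic interval. A short proof of this theorem is given. It rests on the monotonicity of the kernel in the bandwidth, and its only tools are the Chernoff bound and the differentiation theorem for measures. The companion theorem on cross-validation also receives a short proof, and the logarithmic factor in the bandwidth condition is removed.

*Key words and phrases:* Automatic kernel estimates, Chernoff bound, cross-validation, monotone families, strong consistency.

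## 1. Introduction

### 1.1 *Nonparametric regression*

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a random vector $(X,Y)$ in $\mathbb R^d\times[-L,L]$, where $L>0$. Write $\mu$ for the law of $X$, and let $m(x)=\mathbf E\{Y\mid X=x\}$ be a version of the regression function with $|m|\le L$. With $\sigma^2=\mathbf E|m(X)-Y|^2$, the mean squared error of a measurable predictor $f$ is

$$\mathbf E|f(X)-Y|^2=\sigma^2+\int|f(x)-m(x)|^2\mu(dx).\tag{1.1}$$

An estimate $m_n$ built from the first $n$ observations is therefore judged by its $L_2$ error $\int|m_n-m|^2d\mu$.

### 1.2 *Consistency for all distributions*

We call $m_n$ **strongly consistent** if its $L_2$ error tends to zero almost surely, and **weakly consistent** if the expectation of this error tends to zero. Stone (1977) discovered that weak consistency is possible without assumptions on $\mu$ or on the smoothness of $m$.

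The *kernel estimate* with kernel $K:\mathbb R^d\to\mathbb R_+$ and bandwidth $h>0$ is

$$m_n^{(h)}(x)=\frac{\sum_{i=1}^nY_i\,w_h(x,X_i)}{\sum_{i=1}^nw_h(x,X_i)},\qquad w_h(x,z)=K\Big(\frac{x-z}{h}\Big),$$

where $0/0=0$. For deterministic bandwidths, its distribution-free weak consistency is due to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Pointwise consistency was obtained by Devroye (1981) and Greblicki *et al.* (1984), and strong consistency for bounded $Y$ by Devroye and Krzyżak (1989).

### 1.3 *Automatic kernel estimates*

An *automatic* kernel estimate is $m_n^{(H_n)}$, where $H_n$ is a measurable function of the first $n$ observations. The main theorem of Kohler *et al.* (2003), Theorem 2.1 below, asserts consistency for every such choice within a deterministic interval.

Their proof, which builds on Kohler (2002), is the only one known to us. It regards the estimate as a local least squares fit and splits a localized risk into five terms. The random terms are controlled by a uniform ratio inequality, a bound on covering numbers of products, a bound on covering numbers by VC dimension, and a computation of that dimension. Empirical process theory also underlies the uniform in bandwidth results of Einmahl and Mason (2005) and Dony and Einmahl (2009), which assume a design density. Portier (2026) gives a recent ratio inequality based on symmetrization and shatter coefficients.

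None of these tools is needed here. Once $Y$ is shifted to be positive, the numerator and the denominator of $m_n^{(h)}(x)$ are nondecreasing in $h$. Each can be trapped between two sums of independent variables whose means differ by at most one, and the Chernoff bound applies to these sums.

The trapping is the device in the classical proof of the Glivenko–Cantelli theorem; for ratio versions of that theorem see Wellner (1978). Moore and Yackel (1977) and Collomb (1980) used monotonicity in the bandwidth to enclose a nearest neighbor distance between deterministic bandwidths. Our contribution is to see that this old idea yields Theorem 2.1 in full. We also shorten the proof of the cross-validation theorem of Kohler *et al.* (2003), and we remove the logarithm from Theorem 2.1. The last result appears to be new.

### 1.4 *Notation*

$B(x,r)$ is the closed Euclidean ball with center $x$ and radius $r\ge0$, and $S_{0,r}$ is the open ball of radius $r$ about the origin. $I_A$ is the indicator of $A$. For deterministic $h>0$ put

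$$D_n(x,h)=\sum_{i=1}^nw_h(x,X_i),\qquad F_n(h)=\int|m_n^{(h)}-m|^2d\mu,\qquad \Delta_n(h)=\mathbf EF_n(h).$$

All kernels below are bounded, and the estimate is unchanged when $K$ is multiplied by a positive constant. In the proofs we therefore take $K\le1$.

### 1.5 *Outline*

Section 2 contains the three theorems. Section 3 is the entire proof of the main one. Cross-validation is treated in Section 4 and the removal of the logarithm in Section 5. The textbook results we quote are stated in the Appendix.

## 2. Main results

**THEOREM 2.1.** (Kohler *et al.* (2003)) *Suppose that $K(u)=\tilde K(\|u\|^2)$, where $\tilde K:\mathbb R_+\to\mathbb R_+$ is nonincreasing and left-continuous, $\tilde K(+0)>0$, and $t^d\tilde K(t^2)\to0$ as $t\to\infty$. Suppose that $H_n$ takes its values in a deterministic interval $\mathcal H_n=[h_{\min}(n),h_{\max}(n)]\subset\mathbb R_+$ with*

$$h_{\max}(n)\to0\tag{2.1}$$

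*and*

$$nh_{\min}^d(n)/\log n\to\infty.\tag{2.2}$$

*Then $m_n^{(H_n)}$ is weakly and strongly consistent for every distribution of $(X,Y)$ with bounded $Y$.*

The proof works at a fixed point $x$. Lemma 3.1 allows us to replace numerator and denominator by their means, for all $h\in\mathcal H_n$ at once. Lemma 3.2 shows that the quotient of the means tends to $m(x)$.

For the second theorem, let $m_{n,i}^{(h)}$ be the kernel estimate computed without the $i$-th observation, and set

$$CV_n(h)=\frac1n\sum_{i=1}^n\big(m_{n,i}^{(h)}(X_i)-Y_i\big)^2 .$$

**THEOREM 2.2.** (Kohler *et al.* (2003)) *Suppose that $K$ is measurable and $bI_{S_{0,r}}\le K\le pI_{S_{0,R}}$, where $0<r<R<\infty$ and $0<b<p<\infty$. Let $H_n$ minimize $CV_n$ over a finite set $\mathcal Q_n\subset(0,\infty)$. Suppose that $|\mathcal Q_n|=O(n^\tau)$ for some $\tau>0$, and that there are $h_n^*\in\mathcal Q_n$ with $h_n^*\to0$ and $n(h_n^*)^d\to\infty$. Then $m_n^{(H_n)}$ is weakly and strongly consistent for every distribution of $(X,Y)$ with bounded $Y$.*

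As in the original proof, we show that $CV_n(h)$ and $F_n(h)$ stay close to their means. For $F_n(h)$, Kohler *et al.* develop an Efron–Stein inequality for higher moments and estimate all even moments of the integrated weights. We replace both steps by putting a floor under the denominator, after which McDiarmid's inequality applies.

**THEOREM 2.3.** *Theorem 2.1 remains true when* (2.2) *is weakened to*

$$nh_{\min}^d(n)\to\infty.\tag{2.3}$$

*Remark 1.* The proof of Theorem 2.1 gives pointwise convergence uniformly in $h\in\mathcal H_n$, see (3.6). Under (2.2) the bandwidth may thus depend measurably on $x$ as well as on the data.

*Remark 2.* Condition (2.3) cannot be weakened further. Take $K=I_{B(0,1)}$, $Y=1$ and $X$ uniform on $[0,1]^d$. The estimate vanishes when $B(x,h)$ contains no observation, so $\Delta_n(h)\ge(1-(2h)^d)^n$ for $h<1/2$. Along a sequence $h\to0$, this bound tends to zero only if $nh^d\to\infty$.

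## 3. Proof of Theorem 2.1

Two lemmas are used, one for the random error and one for the bias.

**LEMMA 3.1.** *Let $Z_1,\dots,Z_n$ be independent, and let $f_h$, $h>0$, be measurable functions with values in $[0,1]$ that are pointwise nondecreasing in $h$. Put $U(h)=\sum_{i=1}^nf_h(Z_i)$. For $0<\epsilon<1$ and an integer $l\ge1$, outside an event of probability at most $2\sum_{k\ge l}e^{-\epsilon^2k/3}$,*

$$\Big|\frac{U(h)}{\mathbf EU(h)}-1\Big|\le\epsilon+\frac2l\qquad\text{for all $h$ with }\mathbf EU(h)\ge l .$$

PROOF OF LEMMA 3.1. Sort these $h$ into the intervals $J_k=\{h:k\le\mathbf EU(h)<k+1\}$, $k=l,l+1,\dots$. For nonempty $J_k$ put

$$U_k^-=\sum_{i=1}^n\inf_{h\in J_k}f_h(Z_i),\qquad U_k^+=\sum_{i=1}^n\sup_{h\in J_k}f_h(Z_i).$$

The infimum and the supremum are limits along monotone sequences in $J_k$ (constant ones if the endpoint belongs to $J_k$). Hence $U_k^-$ and $U_k^+$ are sums of independent $[0,1]$-valued random variables, and $\mathbf EU_k^\pm\in[k,k+1]$. By the Chernoff bound (Lemma A.1), outside an event of probability at most $2e^{-\epsilon^2k/3}$,

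$$(1-\epsilon)k\le U_k^-\le U(h)\le U_k^+\le(1+\epsilon)(k+1)\qquad\text{for all }h\in J_k.$$

This implies $|U(h)-\mathbf EU(h)|\le\epsilon\,\mathbf EU(h)+2$ on $J_k$. Now sum the exceptional probabilities over $k$. □

Since $\tilde K(+0)>0$, we have $\int w_h(x,z)\mu(dz)>0$ for every $x$ in the support of $\mu$. For such $x$ define

$$\bar m^{(h)}(x)=\frac{\int m(z)w_h(x,z)\mu(dz)}{\int w_h(x,z)\mu(dz)}.$$

The next lemma and its level set argument go back to Devroye (1981) and Greblicki *et al.* (1984). We prove it in full.

**LEMMA 3.2.** *For $\mu$-almost every $x$ there is $c(x)>0$ such that*

$$\int w_h(x,z)\mu(dz)\ge c(x)h^d\qquad\text{for all sufficiently small }h,\tag{3.1}$$

*and $\bar m^{(h)}(x)\to m(x)$ as $h\to0$.*

PROOF OF LEMMA 3.2. Let $x$ be a point at which the differentiation theorem (Lemma A.2) holds for $f=m$. Choose $\rho>0$ with $\tilde K(\rho^2)>0$. The integral in (3.1) is at least $\tilde K(\rho^2)\mu(B(x,\rho h))$, so (3.1) follows from Lemma A.2.

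Given $\epsilon>0$, the same lemma provides $\delta>0$ such that

$$\Big|\int_A(m(z)-m(x))\mu(dz)\Big|\le\epsilon\mu(A)\qquad\text{for }A=B(x,s),\ 0\le s\le\delta.$$

Each set $A_t=\{z\in B(x,\delta):w_h(x,z)\ge t\}$ is such a ball or is empty. On $B(x,\delta)$ we have $w_h(x,z)=\int_0^1I_{A_t}(z)\,dt$, and elsewhere $w_h(x,z)\le\tilde K(\delta^2/h^2)$. Therefore

$$\begin{aligned}\Big|\int(m(z)-m(x))w_h(x,z)\mu(dz)\Big|&\le\epsilon\int_0^1\mu(A_t)\,dt+2L\tilde K(\delta^2/h^2)\\&\le\epsilon\int w_h(x,z)\mu(dz)+o(h^d)\end{aligned}$$

as $h\to0$, by the tail condition on $\tilde K$. Divide by $\int w_h(x,z)\mu(dz)$ and use (3.1). □

PROOF OF THEOREM 2.1. Let $n$ be so large that $h_{\min}(n)>0$, and let $x$ lie in the support of $\mu$. We move the responses into $[1/2,1]$ by setting

$$N_n(x,h)=\sum_{i=1}^n\frac{Y_i+3L}{4L}\,w_h(x,X_i).$$

Omitting the arguments $(x,h)$, we have $D_n/2\le N_n\le D_n$ and, whenever $D_n>0$,

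$$m_n^{(h)}(x)-\bar m^{(h)}(x)=4L\Big(\frac{N_n}{D_n}-\frac{\mathbf EN_n}{\mathbf ED_n}\Big).\tag{3.2}$$

Let $G_n(x)$ be the largest relative error of the two sums, capped at one:

$$G_n(x)=\min\Big\{1,\ \sup_{h\in\mathcal H_n}\max\Big(\Big|\frac{N_n}{\mathbf EN_n}-1\Big|,\Big|\frac{D_n}{\mathbf ED_n}-1\Big|\Big)\Big\}.\tag{3.3}$$

(This is measurable, since $w_h$ is right-continuous in $h$ and the supremum can be restricted to the rationals in $\mathcal H_n$ and $h_{\max}(n)$.) Then

$$\sup_{h\in\mathcal H_n}|m_n^{(h)}(x)-\bar m^{(h)}(x)|\le16L\,G_n(x).\tag{3.4}$$

Indeed, the left side never exceeds $2L$. If $G_n\le1/2$, then $D_n>0$, and the bracket in (3.2) is at most $2G_n/(1-G_n)\le4G_n$ in absolute value.

Now fix $x$ as in Lemma 3.2, and let $0<\epsilon<1$. By (2.1) and (3.1), for large $n$ both $\mathbf EN_n$ and $\mathbf ED_n$ are at least $l_n=\lfloor c(x)nh_{\min}^d(n)/2\rfloor$ throughout $\mathcal H_n$, and $l_n\to\infty$. The summands of $N_n$ and $D_n$ lie in $[0,1]$ and are nondecreasing in $h$, because $\tilde K$ is nonincreasing. Lemma 3.1 gives, for large $n$,

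$$\mathbf P\{G_n(x)>2\epsilon\}\le\frac{4e^{-\epsilon^2l_n/3}}{1-e^{-\epsilon^2/3}}.\tag{3.5}$$

By (2.2) the right side is summable in $n$, so $G_n(x)\to0$ a.s. by the Borel–Cantelli lemma. With (3.4) and Lemma 3.2 we obtain

$$\sup_{h\in\mathcal H_n}|m_n^{(h)}(x)-m(x)|\to0\quad\text{a.s., for $\mu$-almost every }x.\tag{3.6}$$

By Fubini's theorem, with probability one $m_n^{(H_n)}\to m$ $\mu$-almost everywhere. As $|m_n^{(H_n)}-m|\le2L$, dominated convergence yields strong and weak consistency. □

## 4. Proof of Theorem 2.2

We normalize $p=1$, and we fix a partition of $S_{0,R}$ into $M$ Borel sets of diameter less than $r$. Part a) of the following lemma is the covering argument of Devroye and Wagner (1980).

**LEMMA 4.1.** a) *For every finite Borel measure $\nu$ on $\mathbb R^d$, every $z\in\mathbb R^d$ and every $h>0$,*

$$\int_{\{x:\,w_h(x,z)>0\}}\frac{\nu(dx)}{\int w_h(x,u)\nu(du)}\le\frac Mb .$$

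b) *Let $v_i\ge0$, $|y_i|\le L$ and $\theta\ge0$. Put $T=\max\{\sum_iv_i,\theta\}$ and $a=\sum_iv_iy_i/T$. Define $T'$ and $a'$ in the same way with the index $j$ left out. Then for $|y|\le L$*

$$|(a-y)^2-(a'-y)^2|\le8L^2v_j/T .$$

PROOF OF LEMMA 4.1. a) The domain of integration lies in $z+hS_{0,R}$, which splits into $M$ sets $A$ of diameter less than $rh$. For $x\in A$ the denominator is at least $b\nu(A)$. So each $A$ contributes at most $1/b$.

b) If $T=0$, then $a=a'=0$. Otherwise use $|a|,|a'|\le L$, $0\le T-T'\le v_j$ and

$$T(a-a')=v_jy_j-(T-T')a'.$$

These give $|a-a'|\le2Lv_j/T$. Multiply by $|a+a'-2y|\le4L$. □

PROOF OF THEOREM 2.2. Fix $h>0$ and $\epsilon>0$. The constants $c_1,c_2>0$ below depend only on $L$, $M$ and $b$. To apply McDiarmid's inequality (Lemma A.3), we bound the effect of deleting an observation. Replacing it then has at most twice that effect.

*The cross-validation criterion.* This step follows Kohler *et al.* (2003). For $i\ne j$, the weight of $Y_j$ in $m_{n,i}^{(h)}(X_i)$ is zero unless $w_h(X_i,X_j)>0$. Since $w_h\le1$, it satisfies

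$$\frac{w_h(X_i,X_j)}{\sum_{k\ne i}w_h(X_i,X_k)}\le\frac1{1+\sum_{k\ne i,j}w_h(X_i,X_k)}\le\frac1{\sum_{k\ne j}w_h(X_i,X_k)} .$$

By Lemma 4.1a) with $z=X_j$ and $\nu=\sum_{k\ne j}\delta_{X_k}$, the sum of these weights over $i\ne j$ is at most $M/b$. By Lemma 4.1b) with $\theta=0$, deleting the $j$-th observation, together with its own term, changes the sum $nCV_n(h)$ by at most $4L^2+8L^2M/b$. Hence

$$\mathbf P\{|CV_n(h)-\mathbf E\,CV_n(h)|>\epsilon\}\le2e^{-c_1\epsilon^2n}.\tag{4.1}$$

By (1.1), $\mathbf E\,CV_n(h)=\sigma^2+\Delta_{n-1}(h)$. By symmetry, $\mathbf E\{w_h(x,X_n)/D_n(x,h)\}\le1/n$, so Lemma 4.1b) yields

$$|\mathbf E\,CV_n(h)-\sigma^2-\Delta_n(h)|=|\Delta_{n-1}(h)-\Delta_n(h)|\le8L^2/n.\tag{4.2}$$

*The $L_2$ error.* Put $\lambda(x)=\mathbf ED_n(x,h)=n\int w_h(x,u)\mu(du)$. Let $\theta(x)=\lambda(x)/2$ if $\lambda(x)\ge n^{1/4}$, and $\theta(x)=0$ otherwise. Define

$$T(x)=\max\{D_n(x,h),\theta(x)\},\qquad\hat m(x)=\frac{\sum_{i=1}^nY_iw_h(x,X_i)}{T(x)},\qquad\hat F=\int|\hat m-m|^2d\mu .$$

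This is a variant of the familiar replacement of the denominator by its mean; see Devroye and Krzyżak (1989) and Györfi *et al.* (2002), Chapter 23.

We have $\hat m(x)=m_n^{(h)}(x)$ unless $D_n(x,h)<\theta(x)$. By Lemma A.1 this event has probability at most $e^{-n^{1/4}/12}$. Thus

$$\mathbf E|\hat F-F_n(h)|\le4L^2e^{-n^{1/4}/12}.\tag{4.3}$$

The weight $w_h(x,X_j)/T(x)$ is at most $2/\lambda(x)$ if $\lambda(x)\ge n^{1/4}$, and at most one otherwise. In both cases it is at most $2n^{1/4}/\lambda(x)$. By Lemma 4.1b), and Lemma 4.1a) with $\nu=\mu$, deleting an observation while keeping $\theta$ fixed changes $\hat F$ by at most $16L^2(M/b)n^{-3/4}$. Apply Lemma A.3 to $\hat F$ and Markov's inequality to (4.3). As soon as the right side of (4.3) is below $\epsilon$, we get

$$\mathbf P\{|F_n(h)-\Delta_n(h)|>3\epsilon\}\le2e^{-c_2\epsilon^2\sqrt n}+4L^2\epsilon^{-1}e^{-n^{1/4}/12}.\tag{4.4}$$

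*Conclusion.* The bounds (4.1) and (4.4) do not depend on $h$, and they remain summable after multiplication by $|\mathcal Q_n|=O(n^\tau)$. By the Borel–Cantelli lemma and (4.2), almost surely both $F_n(h)$ and $CV_n(h)-\sigma^2$ equal $\Delta_n(h)+o(1)$, uniformly in $h\in\mathcal Q_n$. Since $H_n$ minimizes $CV_n$,

$$F_n(H_n)=CV_n(H_n)-\sigma^2+o(1)\le CV_n(h_n^*)-\sigma^2+o(1)=\Delta_n(h_n^*)+o(1)\quad\text{a.s.}$$

The bandwidths $h_n^*$ are deterministic, so $\Delta_n(h_n^*)\to0$ by Lemma A.4. This proves strong consistency. Weak consistency follows because $F_n\le4L^2$. □

## 5. Proof of Theorem 2.3

We return to the setting of Section 3. There the logarithm served only to make (3.5) summable. We avoid it by integrating over $x$ first and combining McDiarmid's inequality with a cone covering, as Devroye *et al.* (1994) did for nearest neighbor estimates. The geometric lemma and its proof are known: see Stone (1977), Devroye and Györfi (1985), p. 260, and the recent account in Györfi *et al.* (2026).

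**LEMMA 5.1.** *There is a constant $\gamma$, depending only on $d$, such that for all $z\in\mathbb R^d$ and $t>0$*

$$\mu\{x:\mu(B(x,\|x-z\|))\le t\}\le\gamma t .$$

PROOF OF LEMMA 5.1. Cover $\mathbb R^d$ by $\gamma$ closed cones with vertex $z$, in each of which any two rays form an angle of at most $\pi/3$. Let $A$ be the part of the set in question that lies in one cone. If $x,y\in A$ and $\|y-z\|\le\|x-z\|$, then $\|x-y\|\le\|x-z\|$ by the law of cosines. So for $x\in A$ the set $A\cap B(z,\|x-z\|)$ is contained in $B(x,\|x-z\|)$ and has measure at most $t$. If nonempty, $A$ is the union of an increasing sequence of such sets. Hence $\mu(A)\le t$. □

PROOF OF THEOREM 2.3. Put $\Gamma_n=\int G_n\,d\mu$, with $G_n$ from (3.3). By (3.4),

$$\int|m_n^{(H_n)}-m|\,d\mu\le16L\,\Gamma_n+\sup_{0<h\le h_{\max}(n)}\int|\bar m^{(h)}-m|\,d\mu .$$

The last term tends to zero by (2.1), Lemma 3.2 and dominated convergence. Since $|m_n^{(H_n)}-m|\le2L$, both assertions will follow from $\Gamma_n\to0$ a.s.

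Inequality (3.5) required only (2.1) and (2.3). It shows that $G_n(x)\to0$ in probability for $\mu$-almost every $x$. As $0\le G_n\le1$, we get $\mathbf E\Gamma_n\to0$.

Next we bound the influence of one observation. Because $\tilde K$ is nonincreasing, for all $z$ and $h$

$$\mathbf ED_n(x,h)\ge\mathbf EN_n(x,h)\ge\frac n2\,w_h(x,z)\,\mu(B(x,\|x-z\|)).$$

An observation located at $z$ thus contributes at most $2/(n\mu(B(x,\|x-z\|)))$ to each of $N_n/\mathbf EN_n$ and $D_n/\mathbf ED_n$, whatever the value of $h$ (here $2/0=\infty$). Replacing it by an observation located at $z'$ changes $G_n(x)$ by at most $\psi_z(x)+\psi_{z'}(x)$, where

$$\psi_z(x)=\min\Big\{1,\frac2{n\,\mu(B(x,\|x-z\|))}\Big\}.$$

By Lemma 5.1,

$$\int\psi_z\,d\mu=\int_0^1\mu\{\psi_z\ge s\}\,ds\le\frac1n+\int_{1/n}^1\frac{2\gamma}{ns}\,ds=\frac{1+2\gamma\log n}n .$$

Lemma A.3 now gives, for every $\epsilon>0$,

$$\mathbf P\{|\Gamma_n-\mathbf E\Gamma_n|>\epsilon\}\le2\exp\Big(-\frac{\epsilon^2n}{2(1+2\gamma\log n)^2}\Big).$$

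This is summable in $n$, so $\Gamma_n\to0$ a.s. □

## Appendix

### A. Some classical results

The proof of Theorem 2.1 uses only the first two of the following results.

**LEMMA A.1.** (Chernoff bound; McDiarmid (1998), Theorem 2.3) *Let $U$ be a finite sum of independent $[0,1]$-valued random variables, and let $0<\epsilon<1$. Then each of the events $\{U>(1+\epsilon)\mathbf EU\}$ and $\{U<(1-\epsilon)\mathbf EU\}$ has probability at most $e^{-\epsilon^2\mathbf EU/3}$.*

**LEMMA A.2.** (Lebesgue–Besicovitch differentiation theorem; Mattila (1995), Theorem 2.12 and Corollary 2.14) *Let $\mu$ be a Borel probability measure on $\mathbb R^d$ and let $f$ be $\mu$-integrable. For $\mu$-almost every $x$, as $s\downarrow0$, the ratio $s^d/\mu(B(x,s))$ has a finite limit and*

$$\frac1{\mu(B(x,s))}\int_{B(x,s)}f\,d\mu\to f(x).$$

**LEMMA A.3.** (McDiarmid (1989)) *Let $W=g(Z_1,\dots,Z_n)$, where the $Z_i$ are independent and the measurable function $g$ changes by at most $c$ when any one argument is replaced. Then $\mathbf P\{|W-\mathbf EW|>\epsilon\}\le2e^{-2\epsilon^2/(nc^2)}$ for every $\epsilon>0$.*

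**LEMMA A.4.** (Devroye and Wagner (1980); Györfi *et al.* (2002), Theorem 5.1) *Let $K$ be as in Theorem 2.2, and let $h_n$ be deterministic with $h_n\to0$ and $nh_n^d\to\infty$. Then $\Delta_n(h_n)\to0$ for every distribution of $(X,Y)$ with $\mathbf EY^2<\infty$.*
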